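\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\rbp}{r_{\mathrm{BP}}}

\begin{document}

\title[Max-Cut SDP ranks in bounded degree]
      {Ranks of the Max-Cut semidefinite relaxation on regular graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

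\begin{abstract}
For every sufficiently large even $d$, every $n\ge n_0(d)$ and every $r\ge1$ with $\binom{r+1}2\le n$, we construct a connected $d$-regular unweighted graph of order $n$ whose Max-Cut semidefinite relaxation has exactly one optimal solution, of rank $r$. The Barvinok--Pataki bound is therefore attained in bounded degree. Cubic graphs attain it asymptotically: at every large even order they realize all ranks up to $(1-o(1))\sqrt{2n}$. We also determine the orders and ranks that occur for $2$-connected graphs. These results answer two questions of Bhardwaj and Narayanan.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An optimal solution of the Max-Cut semidefinite relaxation assigns unit vectors to the vertices of a graph. Dense graphs can force these vectors to span as many dimensions as the general theory of semidefinite programs allows. Can a graph do the same when each vertex has only a bounded number of neighbours? We prove that it can, and that three neighbours suffice asymptotically.

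All graphs in our results are simple and unweighted. For a graph $G$ of order $n$, the Goemans--Williamson relaxation \cite{GW95} is
\[
 \max\Bigl\{\tfrac12\sum_{vw\in E(G)}(1-X_{vw}):X\in\Ell_n\Bigr\},\qquad
 \Ell_n=\{X\in\R^{n\times n}:X\succeq0,\ \diag X=\onevec\}.
\]
We say that $G$ \emph{realizes rank $r$} if this program has a unique optimal solution and that solution has rank $r$. The theorem of Barvinok \cite{Bar95} and Pataki \cite{Pat98} provides an optimal solution of rank at most
\[
 \rbp(n)=\max\Bigl\{r:\tbinom{r+1}2\le n\Bigr\}<\sqrt{2n},
\]
so no larger rank can be realized.

Bhardwaj and Narayanan \cite[Theorem 1.2]{BN26} proved that each rank $1\le r\le\rbp(n)$ is realized by a connected graph of order $n$. For $r\ge4$ they take the Kneser graph $K(r+1,2)$, whose edge density tends to one, and add leaves. They ask whether rank $\rbp(n)$ can be realized by a connected regular graph at every large order, and by a $2$-connected graph at every order $n\ge3$. When arbitrary real edge coefficients are allowed, sparse examples were already given by Eisenberg-Nagy, Laurent and Varvitsiotis \cite{ELV14}. In that setting the objective can be chosen to expose a given extreme point of $\Ell_n$, a freedom that an unweighted graph does not offer. Subsequent work of Esfandiari and Hajiaghayi \cite{EH27} concerns random objectives; for Gaussian matrices they show that the optimal rank has the smaller order $n^{2/5}$.

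Our first theorem answers the question on regular graphs, for all ranks and with a degree that does not depend on $n$.

\begin{theorem}\label{thm:regular}
There is an absolute constant $d_0$ with the following property. For every even $d\ge d_0$, every $n\ge n_0(d)$ and every $1\le r\le\rbp(n)$, some connected $d$-regular graph of order $n$ realizes rank $r$. For $r=\rbp(n)$ the graph can be taken $2$-connected.
\end{theorem}

Using the graphs of \cite{BN26} at the finitely many remaining orders, we obtain their theorem in bounded degree.

\begin{corollary}\label{cor:bounded}
There is an absolute constant $\Delta$ such that, for all $n\ge1$ and $1\le r\le\rbp(n)$, rank $r$ is realized by a connected graph of order $n$ and maximum degree at most $\Delta$.
\end{corollary}

We have not estimated $d_0$, although maximum degree six suffices for rank $\rbp(n)$ at infinitely many orders (Remark~\ref{rem:six}). At the cost of a vanishing fraction of the rank, the degree can be lowered to three.

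\begin{theorem}\label{thm:cubic}
For every $\varepsilon>0$, every even $n\ge n_0(\varepsilon)$ and every $1\le r\le(1-\varepsilon)\sqrt{2n}$, some connected cubic graph of order $n$ realizes rank $r$.
\end{theorem}

The largest rank realized by a cubic graph of order $n$ is thus $(1+o(1))\sqrt{2n}$. The degree is best possible, since paths and cycles realize only ranks one and two. Finally, the question on $2$-connected graphs has a positive answer at every order except four.

\begin{theorem}\label{thm:twoconn}
Let $n\ge3$ and $1\le r\le\rbp(n)$. Some $2$-connected graph of order $n$ realizes rank $r$ if and only if $(n,r)\notin\{(3,1),(4,2)\}$.
\end{theorem}

The main constructions for Theorems~\ref{thm:regular} and~\ref{thm:twoconn} use the edge vectors of a regular simplex, oriented by a tournament. A triangle of the graph asks for three vectors with sum zero, and a sparse set of such relations forces the simplex. Cliques that attain their individual optima also appear in the hardness reduction of \cite{Bha26}. To equalize the degrees, we exchange edges in a way that preserves the kernel of the dual slack. A spectral gap, obtained by Garland's method \cite{Gar73}, keeps the slack positive semidefinite.

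Cubic graphs have too few triangles for this approach. We instead add one edge to a bipartite graph for each new dimension, and use a group of symmetries to keep these dimensions apart. Symmetry is used in \cite{HSZZ22} to force large eigenvalue multiplicity in bounded degree, but a large kernel does not exclude optimal solutions of low rank. For that we need the pairwise products of kernel vectors to be linearly independent, which is the extremality criterion of \cite{GPW90,LT94} used in \cite{BN26}. We reduce it to a statement about products of harmonic functions. Such products, and the propagation of boundary data by which we study them, are familiar from inverse problems for resistor networks \cite{CM90,BGG16}.

Section~\ref{sec:prelim} contains the common tools. Theorems~\ref{thm:twoconn}, \ref{thm:regular} and~\ref{thm:cubic} are proved in Sections~\ref{sec:twoconn}, \ref{sec:regular} and~\ref{sec:cubic}, which can be read independently.

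\section{Optimal representations}\label{sec:prelim}

A \emph{representation} of $G$ is a family of unit vectors $u_v$ indexed by its vertices. It is \emph{optimal} if it minimizes $\sum_{vw\in E(G)}\langle u_v,u_w\rangle$, that is, if its Gram matrix solves the relaxation. Write $A$ for the adjacency matrix. We use duality in the following standard form.

\begin{lemma}[The slack]\label{lem:slack}
There is a unique $y$ such that $S=A+\Diag(y)$ is positive semidefinite and $SX=0$ for some $X\in\Ell_n$. The optimal solutions are exactly the $X\in\Ell_n$ with $SX=0$, and they satisfy
\begin{equation}\label{eq:y}
 y_v=-\sum_{w\sim v}X_{vw}.
\end{equation}
The vector $y$ is invariant under automorphisms and is positive at every nonisolated vertex.
\end{lemma}

\begin{proof}
Since $I$ is strictly feasible, existence follows from strong duality. For any such $S$ and any $X\in\Ell_n$ we have $\langle A,X\rangle=\langle S,X\rangle-\sum_vy_v\ge-\sum_vy_v$, with equality precisely when $SX=0$. The diagonal of this equation gives \eqref{eq:y}, hence uniqueness and invariance. A nonzero row of a positive semidefinite matrix has a positive diagonal entry.
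\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $G$ be an edge-disjoint union of subgraphs, and suppose that some representation is optimal on each of them. Then a representation of $G$ is optimal if and only if it is optimal on each subgraph.
\end{lemma}

\begin{proof}
The objective is a sum of terms that can be minimized simultaneously.
\end{proof}

We apply this lemma to a few simple pieces. On a connected bipartite graph, an optimal representation takes a value $h$ on one colour class and $-h$ on the other. On a triangle, it consists of three vectors with sum zero, and so with pairwise inner products $-1/2$. The \emph{diamond} consists of an edge $ab$ and two nonadjacent common neighbours $c,c'$. With $s=\|u_a+u_b\|\le2$, its objective is at least $s^2/2-1-2s$, which is smallest only at $s=2$. Its optimal representations therefore have $u_a=u_b=-u_c=-u_{c'}$.

By Lemma~\ref{lem:glue}, the rank realized by a graph is unchanged if we attach, at one vertex, a graph that realizes rank one. This is an instance of the vertex sums studied in \cite{HLW21}.

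A \emph{hub} is a path, whose optimal vectors we denote by $\pm h$. To \emph{tie} an outside vertex to $h$ (or to $-h$), join it to a previously unused vertex of the hub that carries $-h$ (or $h$). To \emph{pin} two hubs with vectors $h,h'$, add a new triangle and tie two of its vertices to $h$ and $-h'$. These pieces can be simultaneously optimal exactly when $\langle h,h'\rangle=1/2$.

\begin{lemma}\label{lem:crude}
Every rank $r\ge1$ is realized by a connected graph of maximum degree at most three that is not cubic, and by a connected graph with all degrees in $\{2,4\}$.
\end{lemma}

\begin{proof}
Take $r$ hubs and pin every pair. The matrix with unit diagonal and all other entries $1/2$ is positive definite, so Lemma~\ref{lem:glue} applies. For the second graph, use even cycles in place of the paths, and let each triangle share a vertex with each of its two cycles, using every cycle vertex at most once.
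\end{proof}

For exact results, the vertices of our graphs will be the arcs of a digraph, whose own vertices we call \emph{points}. An arc from $a$ to $b$ is written $ab$. A \emph{tension} is a function on the arcs of the form $x(ab)=f(b)-f(a)$, and a \emph{circulation} is a function orthogonal to all tensions. A \emph{cyclic triple} is a set of arcs $t=\{ab,bc,ca\}$. The matrix $\onevec_t\onevec_t^\top$ annihilates tensions, and off the diagonal it is the adjacency matrix of a triangle on $t$.

\begin{lemma}[Forcing a simplex]\label{lem:simplex}
Let $D$ be a loopless directed multigraph on $m\ge3$ points, with at least one arc between every two points, and let $G$ be a graph on its arcs. If some matrix $A+\Diag(y)$ is positive semidefinite and its kernel is the space of tensions, then $G$ realizes rank $m-1$. If, in addition, each arc belongs to a cyclic triple that is a triangle of $G$, then $G$ is $2$-connected.
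\end{lemma}

\begin{proof}
The coordinates of the unit vectors $u_{ab}=(e_b-e_a)/\sqrt2$ are tensions, so the given matrix is the slack. Every optimal representation therefore has the form $u_{ab}=z_b-z_a$. All distances between the $z_a$ equal one, so they form a regular simplex. This determines the Gram matrix, which has rank $m-1$.

For the second assertion, suppose that $G-v$ is disconnected. Each component contains two arcs of a cyclic triple, and hence a vector that is not parallel to $u_v$. Apply an orthogonal map fixing $u_v$ to one component. This preserves optimality, and for a suitable map it changes an inner product with another component, contrary to uniqueness.
\end{proof}

\section{Two-connected graphs}\label{sec:twoconn}

We first use Lemma~\ref{lem:simplex} without restricting the degrees.

\begin{proof}[Proof of Theorem~\ref{thm:twoconn}]
The only $2$-connected graph of order three is the triangle, which realizes rank two. Those of order four are $C_4$, the diamond and $K_4$. Each has an optimal solution of rank one; for $K_4$, any four vectors with sum zero are optimal. This accounts for the two exceptions.

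For $r=1$ and $n\ge4$, take $K_{2,n-2}$. For $r=2$ and odd $n$, take $C_n$. Its least eigenspace is spanned by the coordinates of $u_j=(\cos j\theta,\sin j\theta)^\top$, where $\theta=\pi-\pi/n$. By Lemma~\ref{lem:slack}, an optimal solution has entries $u_i^\top Yu_j$ for a symmetric matrix $Y$, and the diagonal equations at the pairwise nonparallel vectors $u_0,u_1,u_2$ give $Y=I$. For $r=2$ and even $n\ge6$, join two triangles by a perfect matching, subdivide one matching edge $n-6$ times, and apply Lemma~\ref{lem:glue}.

Now let $r\ge3$, and write $m=r+1$ and $n=\binom m2+j$. For $j=0$ we use \cite[Theorems 1.1 and 4.1]{BN26}: the six-vertex wheel realizes rank three, and $K(m,2)$ realizes rank $m-1$ for $m\ge5$. The wheel is $2$-connected, and so is $K(m,2)$, being connected and vertex-transitive.

For $j=1$ we use induction on $m$. When $m=4$, take the seven arcs of the cyclic triples
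\[
 \{12,23,31\},\qquad\{21,14,42\},\qquad\{31,14,43\}.
\]
Place a triangle on each triple and an edge on $\{12,21\}$. Let $S$ be the sum of $\onevec_t\onevec_t^\top$ over these four sets. Their indicator vectors are independent, so $\ker S$ has dimension three and consists of the tensions. The partition of the points into $P=\{1,4\}$ and $Q=\{2,3\}$ has two properties: the arcs from $P$ to $Q$ form a connected spanning graph, and every point of $Q$ sends an arc to $P$.

Given a partition with these properties, add a point $z$ with arcs to all of $P$ and from all of $Q$. For each arc $pq$ from $P$ to $Q$, add the triangle $\{zp,pq,qz\}$ and the corresponding term of $S$. All triangles remain edge-disjoint. A kernel vector $x$ is a tension on the old arcs, with potential $f$, say. The new relations read $f(p)-x(zp)=f(q)+x(qz)$. By connectivity these quantities have a common value, which we take as $f(z)$. Thus $x$ is a tension. The partition $(Q\cup\{z\},P)$ again has both properties, so the induction continues. Lemma~\ref{lem:simplex} settles the case $j=1$.

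For $j=2$, add the arc $34$ and the triangle $\{42,23,34\}$ to the graph just built. The arcs $42$ and $23$ were not adjacent, and Lemma~\ref{lem:simplex} applies again. For $j\ge3$, subdivide the edge $\{12,21\}$ in one of these two graphs an even number of times. This preserves $2$-connectivity and, by Lemma~\ref{lem:glue}, the realized rank.
\end{proof}

\begin{remark}\label{rem:six}
Let $m\ge5$ be prime. Linial, Meshulam and Rosenthal \cite[Corollary 1.2]{LMR10} show that the three-element subsets of $\Z_m$ with sum in $\{-1,0,1\}$ form a hypertree: their boundaries are a basis of the real cycle space of $K_m$. Orient each subset by the cyclic order of $\Z_m$. Take the arcs that occur as vertices, place a triangle on each of these cyclic triples, and join opposite arcs by an edge. By Lemma~\ref{lem:simplex}, this graph realizes rank $m-1$.

The third points that complete a pair $\{a,b\}$ lie among three consecutive residues. Both orientations of the pair can occur only if the middle residue $-a-b$ is $a$ or $b$. This happens for at most $m-1$ pairs, and each orientation then lies in one triple. Hence the maximum degree is at most six, and the order $n$ is less than $\binom{m+1}2$, so that $m-1=\rbp(n)$.
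\end{remark}

\section{Regular graphs}\label{sec:regular}

We will cover most of a large tournament by blocks of constant size and link them by a sparse set of cyclic triples. The links contribute unequal degrees, which must be compensated inside the blocks. The next lemma provides the room to do so. The \emph{sign matrix} of a tournament is the skew-symmetric matrix $C$ with $C_{ab}=1$ for each arc $ab$.

\begin{lemma}\label{lem:gap}
Consider tournaments on $k\to\infty$ points such that $\|C\|_{\rm op}=o(k)$ and every arc lies in $(\frac14+o(1))k$ cyclic triples. Let $S_0=\sum_t\onevec_t\onevec_t^\top$, summed over all cyclic triples. Then $x^\top S_0x\ge(\frac14-o(1))k\|x\|^2$ for every circulation $x$.
\end{lemma}

\begin{proof}
For a point $a$, let $B_a$ be the bipartite graph formed by the arcs from its out-neighbours to its in-neighbours. Its degrees are $(\frac14+o(1))k$. Its adjacency matrix differs from half that of a complete bipartite graph by $o(k)$ in norm, so its second largest eigenvalue is at most $o(k)$. The second smallest Laplacian eigenvalue of $B_a$ is therefore at least $(\frac14-o(1))k$.

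Put $f_a(b)=x(ab)$ for an out-neighbour $b$, and $f_a(b)=-x(ba)$ for an in-neighbour $b$. Since $x$ is a circulation, $f_a$ has sum zero. Consequently
\[
 \sum_a\sum_{bc\in E(B_a)}(f_a(b)-f_a(c))^2\ge(\tfrac12-o(1))k\|x\|^2 .
\]
A cyclic triple with values $x_1,x_2,x_3$ contributes $\sum_{i<j}(x_i+x_j)^2=(\sum_ix_i)^2+\sum_ix_i^2$ to the left side, which thus equals $x^\top S_0x+(\frac14+o(1))k\|x\|^2$.
\end{proof}

\begin{lemma}[Adjustable degrees]\label{lem:block}
Fix an integer $c\ge1$. For every sufficiently large even $d$, there is a tournament $T$ on $k\ge2d$ points with the following property. For every function $h$ from its arcs to $\{0,\ldots,c\}$, some graph on the arcs has degrees $d-2h(v)$ and satisfies both hypotheses of Lemma~\ref{lem:simplex}.
\end{lemma}

\begin{proof}
Let $k$ be the least prime with $k\ge2d$ and $k\equiv11\pmod{12}$, so that $k=(2+o(1))d$. Let $T$ be the Paley tournament, in which $ab$ is an arc when $b-a$ is a nonzero square in $\F_k$. It has $\|C\|_{\rm op}=\sqrt k$, and each arc lies in $(k+1)/4$ cyclic triples. The group $\Pi$ of maps $x\mapsto\alpha^2x+\beta$, $\alpha\ne0$, acts regularly on the arcs. Its order is coprime to six, so it acts freely on unordered pairs and triples of arcs. The graph of $S_0$ has even degree $(k+1)/2$. Each orbit of cyclic triples contributes six to this degree, and a matrix of norm nine to $S_0$.

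A \emph{switch at the arc $v$} consists of four directed $4$-cycles $Z_1,\ldots,Z_4$ that are point-disjoint, except that $Z_1$ and $Z_2$ share $v$ and its ends. It has $14$ points and $15$ arcs. Writing $[i,j]=\onevec_{Z_i}\onevec_{Z_j}^\top+\onevec_{Z_j}\onevec_{Z_i}^\top$, we give the switch two states,
\[
 \text{off: }\ [1,3]+[2,4],\qquad\qquad\text{on: }\ [1,2]+[3,4].
\]
Both matrices annihilate tensions and have off-diagonal entries in $\{0,1\}$. They have the same row sums, with total $64$. The only nonzero diagonal entry is a $2$ at $v$ in the on state. Turning the switch on therefore lowers the degree of $v$ by two and changes no other degree.

Put $c'=c+2$. We claim that there are $c'$ point-disjoint switches such that the pairs of arcs they join, in either state, lie in distinct $\Pi$-orbits. Choose the $14c'$ points independently and uniformly. Expand the product of $(1+C_{ab})/2$ over the required arcs. Each nonconstant term has expectation $O(\|C\|_{\rm op}/k)$, as we see by fixing all points except the ends of one of its arcs. So with probability $2^{-15c'}+o(1)$, the points are distinct and all required arcs are present.

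If an element of $\Pi$ maps one joined pair $(ab,ef)$ to another $(a'b',e'f')$, then
\[
 \frac{e-a}{b-a}=\frac{e'-a'}{b'-a'},\qquad\frac{f-a}{b-a}=\frac{f'-a'}{b'-a'}.
\]
Regard the points as variables. One of $e,f$ lies outside $\{a,b\}$, and the corresponding rational function determines its three variables in order. If both equations were identities, the two quadruples of variables would therefore coincide. Each of the boundedly many coincidences thus requires a nonzero quadratic polynomial to vanish, and has probability $O(1/k)$. This proves the claim.

Take all $\Pi$-images of these switches. They join disjoint sets of pairs, there are $c'$ of them at each arc, and when all are off they contribute degree $64c'$. Choose $s$ such that
\[
 \tfrac{k+1}2+64c'-6s=d+2i\qquad\text{with }i\in\{0,1,2\}.
\]
Then $4c'\le s=o(k)$. A switch joins only four pairs of consecutive arcs, and only such pairs can lie in a cyclic triple. We may therefore delete $s$ orbits of triples from $S_0$, including all those that contain a pair joined by a switch. Add the matrices of all the switches, with exactly $h(v)+i$ switches turned on at each arc $v$.

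The resulting matrix is $A+\Diag(y)$ for a simple graph with the required degrees, and it annihilates tensions. The switches contribute a nonnegative symmetric matrix with row sums $64c'$, and hence of norm $64c'$. By Lemma~\ref{lem:gap}, the quadratic form on unit circulations is at least $(\frac14-o(1))k-9s-64c'>0$. Finally, any surviving orbit of triples covers every arc.
\end{proof}

Ranks below $\rbp(n)$ require a regular substitute for pendant vertices.

\begin{lemma}\label{lem:pad}
Let $d\ge4$ be even and $j\ge2d+4$. Rank one is realized by a connected graph with one vertex of degree two, its root, and $j$ further vertices of degree $d$.
\end{lemma}

\begin{proof}
Take vertices $a_i,b_i$ indexed modulo $\lfloor j/2\rfloor$, and join $a_i$ to $b_i,\ldots,b_{i+d-1}$. Delete $a_1b_1$ and $a_2b_2$, join a new root to $a_1,a_2$, and add $b_1b_2$. If $j$ is odd, also delete $a_ib_i$ for $3\le i\le d+2$, join another new vertex to these $a_i$, and add $b_3b_4,\ldots,b_{d+1}b_{d+2}$. The graph is connected and has the stated degrees.

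Each added edge $b_ib_{i+1}$ forms a diamond with $a_{i-1}$ and $a_{i-2}$, and these diamonds are edge-disjoint. Assign $1$ to each $a_i$ and $-1$ to all other vertices. This is optimal on every diamond and on every remaining edge, so Lemma~\ref{lem:glue} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $z_0$ be a large absolute constant, specified in Step 1, and put $c=z_0+2044$. Let $d\ge2c$ be even and large enough for Lemma~\ref{lem:block}, which supplies $T$ and $k$. Write $m=r+1$ and $n=\binom m2+j$. Until the last step, assume that $m$ is large in terms of $d$ and that $j<m$.

\smallskip
\noindent\emph{1. The tournament.}
By Wilson's theorem \cite{Wil75}, for every sufficiently large $m'\equiv1\pmod{k(k-1)}$ there is a family of $k$-subsets of $[m']$ covering each pair exactly once. Choose $m\le m'<m+k^2$. Keep the sets that lie in $[m]$ and have at most one point in $[k^2]$, and call them \emph{blocks}. A pair in $[m]$ that lies in no block is \emph{free}. Each point belongs to at most $k^5$ free pairs, and all pairs in $[k^2]$ are free.

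Place a copy of $T$ on each block and reverse the whole copy with probability $1/2$. Orient each free pair uniformly at random, making all choices independently. Reversal preserves tensions and cyclic triples, so Lemma~\ref{lem:block} applies to every block. With positive probability, the tournament has the following properties.
\begin{enumerate}[label=(\alph*)]
\item A function on the arcs within $[z_0]$ that sums to zero on each cyclic triple is a tension.
\item For $z_0\le z<m$, any three points of $[z+1]$, and any three prescribed directions, at least $z/10$ other points of $[z]$ are joined to these points in those directions.
\end{enumerate}
Indeed, a uniformly random tournament satisfies the hypotheses of Lemma~\ref{lem:gap} with probability tending to one, which gives (a) with probability above $1/2$ when $z_0$ is large.

In (b), if $z<k^2$, the candidates succeed independently with probability $1/8$. If $z\ge k^2$, discard the at most $3k$ points that are among the given three or share a block with two of them. Each remaining candidate succeeds with probability $1/8$ and depends on three random choices, and each choice affects at most $k$ candidates. In both cases the bounded-differences inequality bounds the failure probability by $e^{-\gamma\sqrt z}$, for an absolute $\gamma>0$. It suffices to take $z_0$ so large that $\sum_{z\ge z_0}8(z+1)^3e^{-\gamma\sqrt z}<1/2$.

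\smallskip
\noindent\emph{2. A sparse set of relations.}
Begin with all cyclic triples in $[z_0]$, and add the other points in order. When adding $z+1$, let $P$ and $Q$ be its sets of out-neighbours and in-neighbours in $[z]$. Both have at least two elements, by (b). For every two consecutive elements of $P$, choose a common out-neighbour in $Q$ and select the two arcs to it. For every two consecutive elements of $Q$, choose a common in-neighbour in $P$ and select the two arcs from it.

We require that no point be chosen more than $20$ times in one step, and that no arc be selected in more than $2000$ steps. Each point then meets at most $42$ selected arcs per step, and so meets fewer than $z/40$ arcs that have reached their limit. At any moment, the limit on arcs excludes fewer than $z/20$ candidates. So does the limit on points, since a step involves fewer than $z$ choices. By (b), a valid choice always exists.

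The selected arcs go from $P$ to $Q$ and form a connected graph on $[z]$. Complete each of them to a cyclic triple through $z+1$. As in Section~\ref{sec:twoconn}, induction from (a) shows that a function summing to zero on all our triples is a tension. Each arc lies in at most $z_0+42+2000=c-2$ of them. Finally, discard the triples contained in a block; their relations will be supplied by that block.

\smallskip
\noindent\emph{3. Completing the degrees.}
For $1\le i\le j$, add a parallel copy of the arc between $i$ and $i+1$. There are now $n$ arcs. Call the new arcs and the arcs on free pairs \emph{free arcs}, and the others \emph{block arcs}. We add triples until each free arc lies in exactly $d/2$ of them.

For a free arc $ab$, we use a triple $\{ab,bx,xa\}$ in which $bx$ and $xa$ are block arcs not yet used in this step. We also require that $\{a,b,x\}$ lie in no block and support no earlier triple, and that $x$ have served fewer than $\sqrt m$ times as the third point. With constants depending on $d$, each point meets $O(1)$ free arcs, and $O(m)$ triples are needed in all. The restrictions therefore exclude only $O(\sqrt m)$ of the at least $(m-1)/10$ points $x$ supplied by (b).

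Any two triples share at most one arc, and no triple contains two arcs of one block. A block arc $v$ lies in some number $h(v)\le c-1$ of triples. Place a triangle on every triple, and on every block place the graph that Lemma~\ref{lem:block} gives for $h$. The union is simple and $d$-regular. Add the positive semidefinite matrices of the blocks to the matrices $\onevec_t\onevec_t^\top$ of the triples. The sum annihilates tensions. Conversely, a vector in its kernel is a tension on each block and sums to zero on each triple. By Step 2 it is a tension on the tournament, and the triples of the present step extend this to the $j$ parallel arcs. By Lemma~\ref{lem:simplex}, the graph realizes rank $m-1$ and is $2$-connected. This covers $r=\rbp(n)$, since that equality is equivalent to $j<m$.

\smallskip
\noindent\emph{4. Smaller ranks.}
Suppose that the construction works for $m\ge m_0(d)$, where $m_0(d)\ge2d+4$. If $m\ge m_0(d)$ and $j\ge m$, carry it out without parallel arcs, and increase $h$ by one at a single block arc. That vertex has degree $d-2$. Identify it with the root of the graph of Lemma~\ref{lem:pad} that has $j$ further vertices.

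For each of the finitely many ranks with $m<m_0(d)$, start from the graph with degrees two and four in Lemma~\ref{lem:crude}. Attach graphs from Lemma~\ref{lem:pad} at their roots until every degree is $d$. Varying the size of one attached graph gives every sufficiently large order.
\end{proof}

\section{Cubic graphs}\label{sec:cubic}

To approach rank $\sqrt{2n}$, almost every vertex must contribute an independent diagonal equation. We first construct an electrical network with the analogous linear property. We then place many copies of it in a graph whose slack is close, on each copy and up to signs, to the Laplacian.

The symmetries are described as follows. Let $\Lambda$ be a finite vector space over $\F_2$, and let $\Gamma=\Hom(\Lambda,\{\pm1\})$. A \emph{diagram} over $\Lambda$ is a graph in which each \emph{node} $\tau$ carries a subspace $\Lambda_\tau\subseteq\Lambda$. The subspaces at adjacent nodes must be equal, or one must be a hyperplane in the other. The \emph{lift} of the diagram has a vertex $(\tau,g)$ over $\tau$ for every $g\in\Hom(\Lambda_\tau,\{\pm1\})$. Vertices over adjacent nodes are joined when their characters agree on the smaller subspace. There are thus $|\Lambda_\tau|$ vertices over $\tau$. A neighbouring node contributes two to their degrees if its subspace is larger, and one otherwise. The lift of a bipartite diagram is bipartite.

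The group $\Gamma$ acts on the lift by multiplying characters. A function $f$ on the lift has \emph{frequency} $\lambda\in\Lambda$ if $f(\gamma v)=\gamma(\lambda)f(v)$ for all $\gamma\in\Gamma$. Such a function vanishes over $\tau$ unless $\lambda\in\Lambda_\tau$. The space of all functions is the orthogonal sum of the frequency spaces, and frequencies add under multiplication. A function is \emph{harmonic} at a vertex if its value there is the average of its values at the neighbours.

\begin{lemma}[The network]\label{lem:network}
Let $L\ge2$ be even, $p=2^L$ and $\Lambda=\F_2^L$. There is a bipartite diagram over $\Lambda$, with an \emph{input} node carrying $\langle\lambda\rangle$ for each $\lambda\ne0$, whose lift $N$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $N$ is connected and has maximum degree three. The vertices over the inputs have degree one and lie in one colour class.
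\item As $p\to\infty$, $N$ has $(\frac12+o(1))p^2$ vertices, of which $o(p^2)$ have degree less than three.
\item Let $\phi_\lambda$ equal $g(\lambda)$ at each vertex $(\tau,g)$ over input $\lambda$, vanish over the other inputs, and be harmonic elsewhere. The $\binom{p-1}2$ products $\phi_\lambda\phi_\mu$ with $\lambda\ne\mu$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. A grid with many independent products.}
Put $q=\sqrt p/2$. Let $H$ consist of $q$ horizontal paths $a_{i,0},\ldots,a_{i,q+1}$, $q$ vertical paths $b_{0,j},\ldots,b_{q+1,j}$, and the edges $a_{ij}b_{ij}$, where $1\le i,j\le q$. This graph is bipartite. The $4q$ ends of the paths are its \emph{ports}, and its other $2q^2=p/2$ nodes have degree three. Let $\mathcal H$ be the space of functions on $H$ that are harmonic away from the ports, that is,
\[
\begin{aligned}
 f(a_{i,j+1})&=3f(a_{ij})-f(a_{i,j-1})-f(b_{ij}),\\
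 f(b_{i+1,j})&=3f(b_{ij})-f(b_{i-1,j})-f(a_{ij}).
\end{aligned}
\]
The first two values on each path can be prescribed freely and determine $f$. Hence $\dim\mathcal H=4q$.

Call $\{a_{i,j+1},b_{i+1,j}\}$ the cell $(i,j)$. If the initial values of $f$ vanish except on horizontal path $i$, then $f$ vanishes on all cells $(i',j')$ with $i'<i$. On the cell $(i,j)$ its values are $f(a_{i,j+1})$ and $-f(a_{ij})$, and this pair can be chosen arbitrarily. Symmetrically, a function in $\mathcal H$ can take arbitrary values on the cell $(i,j)$ and vanish on all cells with $j'<j$. A product of two such functions takes arbitrary values on the cell $(i,j)$, and vanishes on the cell $(i',j')$ unless $i'\ge i$ and $j'\ge j$. By triangularity,
\begin{equation}\label{eq:products}
 \dim\operatorname{span}\{ff':f,f'\in\mathcal H\}\ge2q^2=p/2 .
\end{equation}

\smallskip
\noindent\emph{2. The diagram.}
Every node of $H$ carries $\Lambda$. At each port we attach a tree modelled on the fast Walsh--Hadamard transform. Fix a complete flag $0=E_0\subset\cdots\subset E_L=\Lambda$. Level $j$ of the tree, for $0\le j<L$, consists of the subspaces $U=E_j+\langle\lambda\rangle$ with $\lambda\notin E_j$. The root is $\Lambda$, and the leaves are the lines $\langle\lambda\rangle$. For $j<L-1$, the parent of $U$ is $U+E_{j+1}$ if $U\ne E_{j+1}$, and is $E_{j+2}$ otherwise. Each node is a hyperplane in its parent and has at most three children.

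Replace each nonleaf by a path of four nodes carrying the same subspace. Use the first node for the edge towards the port, and each of the others for at most one child. The lift then has degrees at most three. Level $j$ has fewer than $p/2^j$ subspaces, each of size $2^{j+1}$, so each tree lifts to $O(pL)$ vertices.

Let $N_0$ be the lift of $H$ together with its $4q$ trees. Each $\gamma\in\Gamma$ defines, by restriction, a copy of this diagram in $N_0$. These copies cover $N_0$. Those of $\gamma$ and $\gamma'$ meet over any leaf $\langle\lambda\rangle$ with $\gamma(\lambda)=\gamma'(\lambda)$, and such a leaf exists since $L\ge2$. Hence $N_0$ is connected.

For each $\lambda\ne0$, add a \emph{collector}: a path of $4q+1$ nodes carrying $\langle\lambda\rangle$, the last of which is the input. For $i\le4q$, connect its $i$-th node to the leaf $\langle\lambda\rangle$ of the $i$-th tree by a \emph{resistor}, whose nodes also carry $\langle\lambda\rangle$. A resistor is specified by a subset $I$ of the first $L+1$ odd primes. It is a chain of disjoint cycles of lengths $2\rho$, $\rho\in I$, each entered and left at adjacent nodes, with single edges between the cycles and at both ends. For $I=\varnothing$ it is a single edge. We subdivide its last edge when necessary, so that the diagram is bipartite with all inputs of one colour.

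The effective resistance is congruent to $-\sum_{\rho\in I}1/(2\rho)$ modulo one. So each resistor has $2p$ distinct possible conductances, and it always has $O(L^3)$ nodes. The lift has $p^2/2$ vertices over the nonport nodes of $H$, all of degree three, and $O(p^{3/2}L^3)$ other vertices. Properties (i) and (ii) thus hold for every choice of resistors.

\smallskip
\noindent\emph{3. Choosing the resistors.}
Replace each resistor by an edge of variable conductance $\kappa_{\lambda i}$. At the actual conductances, this does not change the values of $\phi_\lambda$ on $N_0$. By uniqueness in the Dirichlet problem, $\phi_\lambda$ has frequency $\lambda$. It vanishes over all nodes carrying $\langle\mu\rangle$ with $\mu\ne\lambda$, and so does not depend on the conductances $\kappa_{\mu i}$. Set these equal to one when computing $\phi_\lambda$. The Dirichlet problem is then uniquely solvable for all $\kappa_{\lambda i}\ge0$.

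Let $\psi_\lambda\in\mathcal H$ be the restriction of $\phi_\lambda$ to the copy of $H$ indexed by the trivial character, multiplied by the positive determinant of this Dirichlet problem. Each $\kappa_{\lambda i}$ occurs on two edges of the lift. By Cramer's rule, $\psi_\lambda$ is a polynomial of degree at most two in each of the variables $\kappa_{\lambda1},\ldots,\kappa_{\lambda,4q}$.

We claim that the values of $\psi_\lambda$ span $\mathcal H$. Let $\phi^{(i)}$ be the restriction of $\phi_\lambda$ to $N_0$ when $\kappa_{\lambda i}=1$ and the other conductances for $\lambda$ are zero. It is harmonic in $N_0$ except over the leaf $\langle\lambda\rangle$ of tree $i$. It is not harmonic there. Otherwise it would be constant, and hence zero because its frequency is nonzero. No current would flow through the resistor, so the collector would have values $\pm1$. But these values would drive a current through the resistor.

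Suppose that a combination $\phi=\sum_ic_i\phi^{(i)}$ vanishes on one copy of $H$, and hence on all copies. Follow the path from port $i$ to the leaf $\langle\lambda\rangle$ of its tree. If $\phi$ vanishes over the nodes reached so far, then it vanishes over their side branches by the maximum principle, and harmonicity makes it vanish over the next node. Thus $\phi$ vanishes over the leaf and its neighbour. It is then harmonic over the leaf, so $c_i=0$. The $4q$ restrictions to $H$ are independent, which proves the claim.

For $\nu\ne0$, there are $p/2-1$ pairs $\{\lambda,\lambda+\nu\}$ of nonzero elements, and they are disjoint. By the claim and bilinearity, the values of each product $\psi_\lambda\psi_{\lambda+\nu}$ span the space in \eqref{eq:products}. Treating the pairs one at a time, we can choose the conductances so that these $p/2-1$ products are independent. Some maximal minor $D_\nu$ of their matrix of values is therefore a nonzero polynomial, of degree at most two in each conductance. The polynomial $\prod_{\nu\ne0}D_\nu$ has degree less than $2p$ in each variable, and each variable has $2p$ available values. Hence it is nonzero for some choice of resistors. Products belonging to different $\nu$ have different frequencies, so (iii) follows.
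\end{proof}

The next lemma transfers this independence to the semidefinite program. Its graph forces orthogonality between $p-1$ groups of vectors, using asymptotically one vertex for each orthogonal pair.

\begin{lemma}\label{lem:transfer}
With $p$ and $\Lambda$ as above, let $\F$ be a field of characteristic two whose order $M$ is sufficiently large in terms of $p$. Call $\ell=(\lambda,x)\in(\Lambda\setminus\{0\})\times\F$ a \emph{label} of \emph{type} $\lambda$. There are a connected graph $R$ of maximum degree three, distinct vertices $o$ and $t_\ell$ of degree two, and functions $f_0$ and $f_\ell$ on $R$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item As $p\to\infty$, uniformly in $M$, the graph has $(\frac12+o(1))p^2M^2$ vertices, of which $o(p^2M^2)$ have degree less than three.
\item The optimal representations are exactly the families
\begin{equation}\label{eq:rep}
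 u_v=f_0(v)z_0+\sum_\ell f_\ell(v)z_\ell ,
\end{equation}
where $z_0$ and the $z_\ell$ are unit vectors, $z_0\perp z_\ell$ for all $\ell$, and $z_\ell\perp z_{\ell'}$ whenever $\ell$ and $\ell'$ have different types.
\item In \eqref{eq:rep}, $u_o=z_0$ and $u_{t_\ell}=\alpha_\lambda z_0+\sqrt{1-\alpha_\lambda^2}\,z_\ell$, where $\alpha_\lambda$ depends only on the type $\lambda$ of $\ell$, and $\alpha_\lambda^2<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. The graph.}
Regard $\Lambda$ as an additive subgroup of $\F$. We construct a diagram over $\Lambda\times\F$. For each $(a,b)\in\F^2$, take a copy of the diagram of Lemma~\ref{lem:network}, transporting its subspaces by the linear embedding
\[
 \lambda\longmapsto(\lambda,a\lambda+b\lambda^2).
\]
These are the linearized polynomials used in rank-metric codes \cite{Del78}. Write $N_{ab}$ for the lift of this copy. Its inputs carry $p-1$ labels, one of each type. Every label occurs in exactly one copy for each value of $b$. Two labels of different types $\lambda,\mu$ occur together in a copy, since $\lambda\mu^2-\mu\lambda^2\ne0$.

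Fix a complete flag of additive subgroups of $\F$. Their cosets form a complete binary tree with leaves $\{b\}$. For each label $\ell$, take a copy of this tree with all nodes carrying $\langle\ell\rangle$, and identify its leaves with the corresponding $M$ inputs. Join its root to a new node $c_\ell$, and join $c_\ell$ to two new leaves. The node $c_\ell$ and one of these leaves carry $\langle\ell\rangle$; the other leaf carries the zero subspace. Denote the vertices over the two new leaves by $t_\ell,t'_\ell$ and $o_\ell$, respectively.

The diagram is bipartite, with all copies of the network coloured alike. Let $\sigma$ be the resulting $\pm1$ colouring of its lift. The graph $R$ is the lift together with the \emph{odd edges} $t_\ell t'_\ell$, whose ends have equal colours. It has maximum degree three. It is connected, because each $N_{ab}$ is connected and any two labels of different types share a copy. The trees and the nodes above them add $O(pM^2)$ vertices, which gives (i). Let $o$ be any one of the vertices $o_\ell$.

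The character group of $\Lambda\times\F$ acts on $R$. In addition, each map $(\lambda,x)\mapsto(\lambda,x+a'\lambda+b'\lambda^2)$ induces an automorphism of $R$ that preserves $\sigma$ and sends $N_{ab}$ to $N_{a+a',b+b'}$. We call these automorphisms \emph{translations}. They act transitively on the labels of each type.

\smallskip
\noindent\emph{2. The kernel of the slack.}
Let $S=A+\Diag(y)$ be the slack of $R$. We use the following Perron--Frobenius principle:
\begin{equation}\label{eq:pf}
 \text{if $Sf=0$, $f(t_\ell)=f(t'_\ell)$ for all $\ell$, and $f$ has a zero, then $f=0$.}
\end{equation}
To prove it, replace $f$ by $\sigma|f|$. No term of the quadratic form of $S$ increases, so $S(\sigma|f|)=0$. In the equation at a zero of $f$, an odd edge contributes nothing, and all other terms have the same sign. So $f$ vanishes at every neighbour of a zero, and hence everywhere.

Since $S$ commutes with the character group, $\ker S$ is the sum of its frequency components. By \eqref{eq:pf}, the component of frequency zero has dimension at most one. If $f$ is a nonzero element of it, then $f$ has no zeros and is proportional to $\sigma|f|$. A function of frequency $\ell$ vanishes at $o$ and on the odd edges of all other labels. By \eqref{eq:pf}, a kernel vector of this frequency is determined by its value at $t_\ell$. For the remaining frequencies $(0,x)$, $x\ne0$, the same principle shows that the component is zero.

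Average an optimal solution over the character group. The result is an optimal solution
\[
 \overline X=f_0f_0^\top+\sum_\ell f_\ell f_\ell^\top,
\]
where $f_0,f_\ell\in\ker S$ have the indicated frequencies. Since $\overline X_{oo}=1$, we may take $f_0(o)=1$. The translations fix $f_0$, so $\alpha_\lambda=f_0(t_\ell)\ne0$ depends only on the type of $\ell$.

Choose the sign of $f_\ell$ so that $\beta_\lambda=f_\ell(t_\ell)=\sqrt{1-\alpha_\lambda^2}$. The vertex $t_\ell$ has only one neighbour besides $t'_\ell$. In a representation with Gram matrix $\overline X$, the kernel equation at $t_\ell$ therefore gives $\|y_{t_\ell}u_{t_\ell}+u_{t'_\ell}\|=1$. As $y_{t_\ell}>0$, it follows that
\[
 \alpha_\lambda^2-\beta_\lambda^2=\langle u_{t_\ell},u_{t'_\ell}\rangle=-y_{t_\ell}/2<0 .
\]
Thus $\alpha_\lambda^2<1/2$ and $f_\ell\ne0$. This proves (iii) and shows that $f_0$ and the $f_\ell$ form a basis of $\ker S$.

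We also need that $f_\ell$ does not vanish over any node $\tau$ of the binary tree of $\ell$. Suppose that it does. Let $W$ consist of the vertices over nodes strictly below $\tau$ in that tree, together with the noninput vertices of all copies $N_{ab}$ attached at or below $\tau$. Every outside neighbour of $W$ lies over $\tau$ or over an input with another label, so $f_\ell$ vanishes there. Hence $f_\ell\onevec_W$ has zero quadratic form and belongs to $\ker S$. By \eqref{eq:pf}, it is zero. The kernel equations over $\tau$ now show that $f_\ell$ vanishes over the node above $\tau$. Repeating the argument, we reach $c_\ell$. Since $f_\ell(o_\ell)=0$, the equations over $c_\ell$ give $f_\ell(t_\ell)=0$, a contradiction.

\smallskip
\noindent\emph{3. The diagonal equations.}
The cut defined by $\sigma$ contains all but the $(p-1)M$ odd edges. By \eqref{eq:y} and optimality,
\[
 \sum_v(\deg v-y_v)=2\sum_{vw\in E(R)}(1+\overline X_{vw})\le4pM,
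\]
and every term on the left is nonnegative. A vertex of $N_{ab}$ has $M^2$ distinct translates, all with the same value of $y$. Hence
\begin{equation}\label{eq:close}
 0\le\deg v-y_v\le4p/M\qquad(v\in N_{ab}).
\end{equation}

Let $\ell$ be the label of type $\lambda$ in $N_{ab}$. By Step 2, a nonzero multiple $\phi$ of $\sigma f_\ell$ agrees with $\phi_\lambda$ on the inputs of this copy. At its other vertices, $y_v\phi(v)=\sum_{w\sim v}\phi(w)$. With $\deg v$ in place of $y_v$, this is the invertible linear system that defines $\phi_\lambda$. The network $N$ does not depend on $M$, so \eqref{eq:close} implies that $\phi\to\phi_\lambda$ as $M\to\infty$, uniformly in $a$ and $b$. Linear independence is an open condition. For large $M$, the products $f_\ell f_{\ell'}$ over pairs of distinct labels in $N_{ab}$ are therefore independent on $N_{ab}$.

By Lemma~\ref{lem:slack}, the optimal representations are the families \eqref{eq:rep} in which every $u_v$ is a unit vector. Let $Y_{ij}=\langle z_i,z_j\rangle-\delta_{ij}$, where $i,j$ range over $0$ and the labels. Since $\overline X$ has unit diagonal, this condition reads
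\[
 \sum_{i,j}Y_{ij}f_if_j=0 .
\]
Evaluation at $o$ gives $Y_{00}=0$. Evaluation at $t_\ell$ and $t'_\ell$ then gives $\beta_\lambda^2Y_{\ell\ell}\pm2\alpha_\lambda\beta_\lambda Y_{0\ell}=0$, so $Y_{\ell\ell}=Y_{0\ell}=0$. Restriction to the copies $N_{ab}$ gives $Y_{\ell\ell'}=0$ for labels of different types. There are no further conditions: no node carries two distinct labels of the same type, so their product $f_\ell f_{\ell'}$ vanishes identically. This proves (ii).
\end{proof}

It remains to combine copies of $R$, fix the inner products within each type, and complete the degrees.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
We may assume that $\varepsilon<1$. Put $\eta=\varepsilon/22$. Fix $p$ large in terms of $\eta$, and then fix $M$ and $R$ as in Lemma~\ref{lem:transfer}.

First let $r$ be large in terms of $p$ and $M$. Partition $[r-1]$ into classes $I_\lambda$, indexed by the $p-1$ types, whose sizes differ by at most one. Let $s$ be the least prime with $sM\ge\max_\lambda|I_\lambda|$. Then $s\ge p$, and $s=(1+o(1))r/((p-1)M)$ as $r\to\infty$. Choose surjections $\iota_\lambda:\Z_s\times\F\to I_\lambda$ and distinct residues $k_\lambda\in\Z_s$.

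Take hubs with vectors $h_0,h_1,\ldots,h_{r-1}$, and pin every two hubs whose indices lie in the same class. For each $(j,j')\in\Z_s^2$, take a copy of $R$. Tie its vertex $o$ to $h_0$, and tie each of its vertices $t_{(\lambda,x)}$ to $h_i$, where $i=\iota_\lambda(j+k_\lambda j',x)$. Any two hubs from different classes are tied to a common copy. The resulting graph is connected and has maximum degree three.

Suppose that a representation is optimal on all these pieces, and write
\[
 h_i=\alpha_\lambda h_0+\sqrt{1-\alpha_\lambda^2}\,w_i\qquad(i\in I_\lambda).
\]
By Lemma~\ref{lem:transfer}, the $w_i$ are unit vectors orthogonal to $h_0$, and those from different classes are orthogonal. For distinct $i,i'\in I_\lambda$, the pin gives
\[
 \langle w_i,w_{i'}\rangle=\frac{1/2-\alpha_\lambda^2}{1-\alpha_\lambda^2}\in(0,1).
\]
These conditions prescribe a positive definite Gram matrix for $h_0,w_1,\ldots,w_{r-1}$. Conversely, vectors with this Gram matrix define, through \eqref{eq:rep}, a representation that is optimal on every piece. Each vertex receives a fixed linear combination of them. By Lemma~\ref{lem:glue}, the graph realizes rank $r$.

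The hubs and pins require $O(s^2pM+r^2/p)=O(r^2/p)$ vertices, with an absolute implied constant. By Lemma~\ref{lem:transfer}(i) and the choice of $p$, the graph has at most $(\frac12+\eta)r^2$ vertices, of which at most $\eta r^2$ have degree less than three. It is not cubic, since each pin has a vertex of degree two. For each of the finitely many smaller ranks, use instead the first graph of Lemma~\ref{lem:crude}.

To raise the degree of a vertex by one, join it by a bridge to a new vertex, and join that vertex to the two vertices of degree two in a new diamond. This attaches a graph that realizes rank one and adds five vertices, all of degree three. Repeating the operation gives a connected cubic graph that realizes rank $r$. Its order is even, and is either bounded in terms of $\varepsilon$ or at most
\[
 (\tfrac12+11\eta)r^2\le(1+\varepsilon)(1-\varepsilon)^2n\le(1-\varepsilon)n .
\]
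For large $n$, it is thus at most $n-4$.

Finally, insert into one of the new bridges a chain of diamonds and copies of $K_{3,3}$ minus an edge, each entered and left at its two vertices of degree two. The graph remains cubic, and the attached part still realizes rank one. Each insertion adds four or six vertices, so we can reach order exactly $n$.
\end{proof}

The proof gives no rate of convergence, and it spends $o(n)$ vertices on equations that are redundant. Is there a cubic graph realizing rank exactly $\rbp(n)$ at every sufficiently large even order?

\end{document}
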